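# A short proof of global convergence for an adaptive nonmonotone trust region method with a simple subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saeidian and Peyghami (Iran. J. Numer. Anal. Optim. 5(2):95–117, 2015) introduced an adaptive nonmonotone trust region method with a scalar Hessian approximation. Their main theorem concerns a twice continuously differentiable objective with a compact initial level set. It states that the method either stops at a stationary point or satisfies $\liminf\|g_k\|=0$, where $g_k$ is the gradient at the $k$th iterate. We give a short, self-contained proof under the same hypotheses. One invariant controls both the inner loop and the adaptive radius, and one upper limit handles the nonmonotone term. Neither monotonicity nor convergence of the reference values is needed. A few more lines show that, under the same hypotheses, the gradients are square summable.

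**Keywords:** Trust region methods; Adaptive radius; Nonmonotone technique; Global convergence; Upper limit.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where, as in [12], $f$ is twice continuously differentiable on $\mathbb R^n$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and use the Euclidean norm. A trust region method minimizes a model of $f$ on a ball around $x_k$. It accepts the resulting step if the actual reduction is at least a fixed fraction of the predicted one [4].

Nonmonotone methods measure the actual reduction from a reference value that may exceed $f_k$. For an integer $M\ge1$, Grippo, Lampariello and Lucidi [8] used

$$f_{\ell(k)}=\max_{0\le j\le\min\{k,M\}} f_{k-j}.$$

Ahookhosh and Amini [1] used $R_k=w_kf_{\ell(k)}+(1-w_k)f_k$ with weights $w_k\in[0,1]$, so that

$$f_k\le R_k\le f_{\ell(k)}. \tag{2}$$

Saeidian and Peyghami [12] combined $R_k$ with an adaptive radius and a variant of the scalar Hessian approximation of [2]. A related method appears in [10].

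The global convergence result [12, Theorem 1] rests on four lemmas. Two of them estimate the Cauchy decrease and the model error. A third, quoted from [1], says that $f_{\ell(k)}$ decreases and that $f_{\ell(k)}$, $R_k$ and $f_k$ have a common limit. The usual proof of such a statement, going back to [8], uses uniform continuity and an induction backwards through the memory window. The fourth lemma proves by contradiction that the inner loop ends. The theorem then needs a second contradiction argument for the radius multiplier.

We know of no later proof for this particular algorithm, but other arguments are available for related methods. The shortest one known to us keeps only the first half of the analysis in [8]. It proves that the reference values decrease and converge, and then applies the acceptance test just before an index attaining the maximum. Kamandi and Amini [9, Lemmas 3.4–3.6 and Theorem 3.7] carry this out for an adaptive trust region method, with a Cauchy estimate and a separate argument for the inner loop. For line searches, Dai [5] groups the iterations into blocks, and complexity bounds are given in [3, 7]. For direct search, Ding, Tran and Vicente [6] construct a merit function from corrected past values.

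The proof given here has two parts.

- We follow one number $\lambda$ through all trials, whether accepted or rejected. A positive lower bound on $\lambda$ shows both that the inner loop ends and that $f_{k+1}\le R_k-c\|g_k\|^2$ for a constant $c>0$.
- We take the upper limit of this inequality. Since $\limsup R_k\le\limsup f_k$, the theorem follows.

Thus the lemma on the reference values is dropped altogether, including the monotonicity used in [8, 9]. No maximizing indices, blocks or merit function replace it. The tools themselves are familiar. Bounding a radius from below, because it shrinks only while it is large, is classical [4, Chapter 6]; see [11] for a treatment covering radii proportional to $\|g_k\|$. Taking upper limits is a standard device for recursions with delay. Our contribution is the reduction of the theorem to these two steps.

Section 2 recalls the method, Section 3 contains the proof and some supplements, and Section 4 concludes. The method is unchanged, so we refer to [12] for numerical results. The superlinear rate mentioned there under extra assumptions is not considered.

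## 2 The algorithm

At $x_k$, the trial step $d_k$ is the solution of

$$\min\ q_k(d)=g_k^Td+\tfrac12\gamma_k\|d\|^2\qquad\text{s.t. }\|d\|\le\Delta_k. \tag{3}$$

It is judged by the ratio

$$r_k=\frac{R_k-f(x_k+d_k)}{Pred_k},\qquad Pred_k=q_k(0)-q_k(d_k). \tag{4}$$

After an accepted step, the radius multiplier becomes

$$\nu_{k+1}=\begin{cases}\sigma_0\nu_k,& r_k<\mu_1,\\ \nu_k,&\mu_1\le r_k\le\mu_2,\\ \min\{\sigma_1\nu_k,\nu_{\max}\},& r_k>\mu_2,\end{cases} \tag{5}$$

and the curvature is estimated from

$$\hat\gamma_{k+1}=\frac{4(f_k-f_{k+1})+3g_{k+1}^Td_k+g_k^Td_k}{\|d_k\|^2}.$$

When this number is negative, the correction in [12, (8)] simplifies to the value $\delta/\|d_k\|^2$ used below.

**Algorithm 1** (Saeidian and Peyghami [12])

**Input:** $x_0\in\mathbb R^n$, $0<\mu<\mu_1<\mu_2\le1$, $0<\sigma_0<1<\sigma_1$, $0<\theta_1<\theta_2$, positive numbers $\epsilon,\delta,\nu_{\max},\Delta_{\max}$, the memory $M$, the weights $w_k$, and a tolerance $\varepsilon\ge0$.

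**Step 0:** Put $k=0$ and $\gamma_0=\nu_0=1$.

**Step 1:** Stop if $\|g_k\|\le\varepsilon$. Otherwise put $\Delta_k=\min\{\nu_k\|g_k\|/\gamma_k,\ \Delta_{\max}\}$.

**Step 2:** Obtain $d_k$ from (3) and $r_k$ from (4).

**Step 3:** If $r_k<\mu$, replace $\Delta_k$ by $\sigma_0\Delta_k$ and return to Step 2.

**Step 4:** Accept $x_{k+1}=x_k+d_k$.

**Step 5:** Let $\gamma_{k+1}$ be $\hat\gamma_{k+1}$ if this is nonnegative, and $\delta/\|d_k\|^2$ otherwise. Reset it to $\theta_1$ if it is at most $\epsilon$, and to $\theta_2$ if it is at least $1/\epsilon$.

**Step 6:** Obtain $\nu_{k+1}$ from (5), increase $k$ by one, and return to Step 1.

We allow $\varepsilon=0$ so that stopping at an exactly stationary point is included.

**Remark 1.** By Steps 0, 5 and 6, we have $a\le\gamma_k\le b$ and $0<\nu_k\le\bar\nu$, where

$$a=\min\{1,\epsilon,\theta_1\},\qquad b=\max\{1,1/\epsilon,\theta_2\},\qquad \bar\nu=\max\{\nu_0,\nu_{\max}\}.$$

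**Remark 2.** Call each execution of Step 2 a *trial*. For the trial made at $x_k$ after $p\ge0$ rejections there, put

$$\lambda=\sigma_0^p\nu_k.$$

The solution of (3) is the projection of $-g_k/\gamma_k$ onto the ball. Hence

$$d_k=-tg_k,\qquad t=\min\left\{\frac1{\gamma_k},\ \frac{\lambda}{\gamma_k},\ \frac{\lambda\Delta_{\max}}{\nu_k\|g_k\|}\right\}. \tag{6}$$

Since $Pred_k=(1-\gamma_kt/2)\,t\|g_k\|^2$ and $0<\gamma_kt\le1$,

$$0<\tfrac12t\|g_k\|^2\le Pred_k\le t\|g_k\|^2. \tag{7}$$

## 3 Convergence analysis

Besides the smoothness of $f$ in (1), we need only the following part of Assumption A1 of [12].

**A1.** The level set $\Omega=\{x\in\mathbb R^n: f(x)\le f_0\}$ is compact.

**Lemma 1.** *Under A1, the iterates of Algorithm 1 lie in $\Omega$ and the loop in Steps 2–3 always ends. Moreover, there is $c>0$ such that every accepted step satisfies*

$$f_{k+1}\le R_k-c\|g_k\|^2. \tag{8}$$

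*Proof.* An accepted step has $f_{k+1}<R_k\le\max_{j\le k}f_j$, so all iterates lie in $\Omega$. Let $G>0$ bound $\|\nabla f\|$ on $\Omega$, and let $L>0$ bound $\|\nabla^2f\|$ on the compact set of points within distance $\Delta_{\max}$ of $\Omega$. At any trial, $R_k\ge f_k$ and Taylor's theorem give

$$R_k-f(x_k-tg_k)\ge(1-Lt/2)\,t\|g_k\|^2.$$

Since $t\le\lambda/a$ and $Pred_k\le t\|g_k\|^2$, it follows that

$$\lambda\le\tau:=2a(1-\mu_1)/L\quad\Longrightarrow\quad r_k\ge\mu_1. \tag{9}$$

Now compare $\lambda$ with its value $\lambda'$ at the next trial, if there is one.

- If $r_k<\mu_1$, then $\lambda'$ is $\sigma_0\lambda$ after a rejection and $\sigma_0\nu_k$ after an acceptance. Either way, $\lambda'\ge\sigma_0\lambda>\sigma_0\tau$ by (9).
- If $r_k\ge\mu_1$, the step is accepted, and $\lambda'=\nu_{k+1}\ge\min\{\lambda,\nu_{\max}\}$ by (5).

The first trial has $\lambda=\nu_0$. By induction, every trial has

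$$\lambda\ge\lambda_*:=\min\{\nu_0,\ \nu_{\max},\ \sigma_0\tau\}>0.$$

Each rejection multiplies $\lambda$ by $\sigma_0<1$, so the inner loop ends. Also, by (6),

$$t\ge t_*:=\min\left\{\frac1b,\ \frac{\lambda_*}{b},\ \frac{\lambda_*\Delta_{\max}}{\bar\nu G}\right\}>0.$$

By (7), an accepted step therefore satisfies $R_k-f_{k+1}\ge\mu\,Pred_k\ge\frac12\mu t_*\|g_k\|^2$. □

**Theorem 1** ([12, Theorem 1]). *Let $f$ be twice continuously differentiable and let A1 hold. Then Algorithm 1 either stops at a point with $\|g_k\|\le\varepsilon$, which is stationary when $\varepsilon=0$, or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, it always stops when $\varepsilon>0$.*

*Proof.* If the algorithm does not stop, then by Lemma 1 it generates an infinite sequence in $\Omega$. Hence $\bar f=\limsup_k f_k$ is finite. By (8) and (2), for $k\ge M$,

$$f_{k+1}\le\sup_{j\ge k-M}f_j-c\|g_k\|^2.$$

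The supremum tends to $\bar f$ by the definition of the upper limit. Taking upper limits on both sides gives

$$\bar f\le\bar f-c\liminf_{k\to\infty}\|g_k\|^2,$$

and so $\liminf_k\|g_k\|=0$. □

The proof of the theorem is now complete. The rest of this section records some supplements.

**Remark 3.** The formula for $\gamma_k$ entered only through $a\le\gamma_k\le b$. Likewise, the proof works for any reference values satisfying

$$f_k\le R_k\le\max_{m_k\le j\le k}f_j,\qquad 0\le m_k\le k,\quad m_k\to\infty.$$

One simply replaces $k-M$ by $m_k$. The memory may therefore be unbounded, and $m_k$ need not be monotone.

**Remark 4.** Assumption A1 of [12] also requires $\nabla f$ to be Lipschitz continuous on $\Omega$, say with constant $L>0$. If this is kept, it suffices that $f$ be differentiable on $\mathbb R^n$, even when $\Omega$ is not convex. Only (9) needs a different proof, now with $\tau=a(1-\mu_1)/L$.

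Let $\lambda\le\tau$, so that $Lt\le1-\mu_1$, and let $s$ minimize

$$\psi(s)=f(x_k-sg_k)+\mu_1s\|g_k\|^2$$

on $[0,t]$. Since $\psi(s)\le\psi(0)=f_k$, the point $x_k-sg_k$ lies in $\Omega$. If $s<t$, then $\psi'(s)\le(Ls-1+\mu_1)\|g_k\|^2<0$, contrary to minimality. Thus $\psi(t)\le f_k\le R_k$, and (7) gives $r_k\ge\mu_1$.

For a fixed memory $M$, inequality (8) also yields a stronger conclusion. The idea of bounding the growth of the gradient for this purpose is taken from Dai [5].

**Corollary 1.** *Under the hypotheses of Theorem 1, every infinite run of Algorithm 1 satisfies $\sum_k\|g_k\|^2<\infty$. In particular, $g_k\to0$.*

*Proof.* Since $\|d_k\|\le\|g_k\|/a$, we have $\|g_{k+1}\|\le(1+L/a)\|g_k\|$. Therefore

$$\sum_{i=k}^{k+M}\|g_i\|^2\le C\|g_k\|^2,\qquad C=(M+1)(1+L/a)^{2M}.$$

Put $u_k=f_k+\frac cC\sum_{i=0}^{k+M-1}\|g_i\|^2$. Given $k$, choose $j$ with $\max\{0,k-M\}\le j\le k$ and $f_j=f_{\ell(k)}$. As $j+M\ge k$, (8) and (2) give

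$$u_{k+1}-u_j\le-c\|g_k\|^2+\frac cC\sum_{i=j+M}^{k+M}\|g_i\|^2\le0.$$

By induction, $u_k\le u_0$ for all $k$. Since $f$ is bounded below on $\Omega$, the series converges. □

## 4 Conclusion

For a twice continuously differentiable objective with a compact initial level set, the global convergence theorem of Saeidian and Peyghami follows from a lower bound on $\sigma_0^p\nu_k$ and one upper limit. The proof uses only Taylor's theorem and compactness, and it requires no analysis of the sequence of window maxima. It applies equally to any scalar Hessian approximations lying between two positive constants, and to any memory windows whose left endpoints tend to infinity.
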